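# Data-Free Unlearning under Bounded Leakage: A Characterization for Labels and a Barrier for Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-form updates promise to correct the features and labels of a model after its training data has been discarded. We study how much such a model can learn. The update sees only the stored state and the corrected records, its $(\epsilon,\delta)$-certificate covers the whole state, and the state leaks a bounded number of bits about each record. The size of the state and the running time are unrestricted, and $\epsilon$ is any constant.

For labels, we give a characterization. Consider finite classes closed under negation, and learners that are agnostic or can report their own failure. Suppose that a learner with $n$ records leaks $O(\log n)$ bits per record and stays certified over $2n$ label corrections, with $\delta\le c/n$. Then polynomial sample complexity is possible exactly when a linear model on polynomially many label-independent features approximates the class. In that case, an exact first-order update with pure differential privacy suffices.

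For features, we show that even logistic regression fails, and that a single request is enough to cause this. With $\Theta(\log^2 n)$ dimensions, regularization $\Theta(\log^{-4}n)$ and $\delta\le n^{-C}$, every differentially private scheme certified for one arbitrary feature request has worst-case excess loss $\Omega(\log^{-8}n)$. On the same problem, exact label unlearning attains $\tilde O(n^{-2/3})$.

## I. Introduction

A defect in training data often concerns parts of many records. An address may occur in thousands of messages, or an attacker may have flipped thousands of labels. Warnecke, Pirch, Wressnegger and Rieck [1] propose to repair such defects with closed-form updates. Their first-order update needs only the model and the affected records, and they study when its result can be certified to resemble retraining.

This is most valuable when the remaining data has been erased for privacy reasons. It is unclear, however, which models can be repaired in this way. The analysis in [1] covers strongly convex losses, and its bounds grow with the size of the correction. The authors do not expect such guarantees for deep networks. They also remark that an update for arbitrarily large changes would itself be a learning algorithm. Neither observation is a lower bound, and a different learner might store just what later corrections need.

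In this paper, we prove limits that hold for all learners and all data-free updates. Storing the dataset is one trivial solution, so we assume that the state reveals only a bounded number of bits about each record. Every differentially private learner satisfies this assumption.

**Contributions.** All results concern certificates for the entire stored state, with an arbitrary constant $\epsilon$.

1. *A structure theorem for labels.* Suppose that a learner with bounded leakage on a finite domain stays certified over $2n$ label corrections, with $\delta\le c/n$. Then it can reliably distinguish two labelings only if they correlate differently with a feature map that depends on the unlabeled distribution alone (Theorem 1). In particular, it cannot learn staircase functions of growing depth with polynomially many records and $O(\log n)$ leakage.

2. *A characterization for labels.* Under these assumptions, and for agnostic or self-validating learners of finite classes closed under negation, label unlearning has the same power as kernel methods, up to polynomial factors in sample size (Theorem 2). The converse direction learns the kernel privately and then unlearns exactly.

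3. *A barrier for features.* For weakly regularized logistic regression and polynomially small $\delta$, a certificate for one large feature request forces a large excess loss. This holds even if the state may leak all but $O(\log^2 n)$ bits of a $d$-bit record (Theorem 3). Labels of the same model can be corrected exactly, with exponentially fewer records (Theorem 4).

**Roadmap.** Section II discusses earlier work and Section III fixes the setting. Section IV describes our update for labels. Sections V and VI state the results for labels and features. Section VII lists limitations and Section VIII concludes. The longer proofs are in the appendix.

## II. Related Work

**Machine unlearning.** Cao and Yang [2] unlearn by updating sums. Certified removal is due to Guo et al. [3], and Neel et al. [4] treat sequences of requests. Sekhari et al. [5] keep a Hessian in place of the data, without requiring it to be private. Chourasia and Shah [6] and Kaplan et al. [7] combine unlearning with privacy for the records that remain.

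**Memory and memorization.** Ghazi et al. [8] and Cherapanamjeri et al. [9] bound the storage needed to delete records. Closest to our question, Radić, Singhal and Sanyal [10] show that deletion from the model and the request alone can force memorization. Their bounds depend on a given learner and its retraining targets. Ours apply to every accurate learner and to states of any size. They also separate features from labels and, for labels, have a matching converse.

**Learning with restricted access.** Our proof for labels adapts the hybrid argument of Cheu and Ullman [11] for pan-private streams. That argument permits adaptive queries, and we add a masking step that removes the adaptivity. Daniely and Feldman [12] relate non-interactive local privacy to margin complexity. Dagan and Feldman [13] prove exponential lower bounds for convex linear models in that setting. These bounds do not cover our learners, which see the whole dataset at once. For a single request with constant $\epsilon$, a record-by-record reduction would lose a factor $e^{n\epsilon}$. Avoiding this loss is the main step in Theorem 3.

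**Other tools.** Our kernel dimensions are variants of those of Kamath, Montasser and Srebro [14]. The link between agnostic learning and $L_1$ approximation comes from [15, 16]. Losses that are linear in the label appear in [12, 17, 18]. We use the private synopsis of Blum, Ligett and Roth [19] and a boosting argument in the style of [21]. Recovering hidden information from the Fourier coefficients of a loss follows work on subspace sketches [22].

## III. Problem Setting and Threat Model

A dataset $D$ is a multiset of $n$ records $z=(x,y)$ with $y\in\{\pm1\}$. We write $+$ for the union of multisets. A *request* $Z\to\tilde Z$ replaces records $Z\subseteq D$ by equally many corrected records. A *label request* changes only labels, and a *feature request* changes only feature vectors. A request that changes nothing is skipped.

**Threat model.** A provider trains a *state* $\theta=\mathcal A(D)$ and erases $D$. The state contains everything that is kept, including the model, auxiliary statistics and random seeds. A request is served by a randomized update $\mathcal U(\theta,Z,\tilde Z)$ with no other input. We call $(\mathcal A,\mathcal U)$ a *scheme*. An adversary may obtain one snapshot of the state.

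For probability measures $P,Q$ and $a\ge1$, let
$$\Delta_a(P,Q)=\sup_E\big(P(E)-aQ(E)\big).$$
Thus $\Delta_1$ is the total variation distance $\mathrm{TV}$. We identify random states with their laws and write $\kappa=e^{2\epsilon}$.

**Definition 1.** A scheme is *$(\epsilon,\delta)$-certified* for a family of request sequences if the following holds for every dataset and every sequence in the family. The final state $\theta'$ and the corrected dataset $D'$ satisfy
$$\Delta_{e^\epsilon}(\theta',\mathcal A(D'))\le\delta\quad\text{and}\quad\Delta_{e^\epsilon}(\mathcal A(D'),\theta')\le\delta.$$
The scheme is *exact* if $\epsilon=\delta=0$.

For one request, this is the certificate of [1]. Exactness for single requests implies exactness for sequences.

**Definition 2.** A learner has *$(k,\delta)$-bounded leakage* if for every multiset $B$ of $n-1$ records there is a probability measure $\nu_B$ with
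$$\Delta_{2^k}\big(\mathcal A(B+z),\nu_B\big)\le\delta\qquad\text{for all records }z.$$

This is an approximate form of maximal leakage [23]. It limits the extraction of canaries [24]: if $z$ is uniform among $N$ candidates, an adversary who knows $B$ guesses it with probability at most $2^k/N+\delta$. An $(\epsilon_0,\delta)$-differentially private learner satisfies the definition with $2^k=e^{\epsilon_0}$.

## IV. Update Steps for Unlearning Labels

Both of our positive results use one scheme. It rests on the following known fact.

**Fact 1** ([19]; see also [20, Section 4.1]). *Let $\mathcal Q$ be a finite set of functions from a finite set $\mathcal X$ to $[-1,1]$. There is an $\epsilon_0$-differentially private algorithm that maps $x_1,\dots,x_n$ to a distribution $\tilde\mu$ on $\mathcal X$ with the following property. With probability at least $1-\beta$, we have $|\mathbb E_{\tilde\mu}f-\frac1n\sum_if(x_i)|\le\zeta$ for all $f\in\mathcal Q$, provided that*
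$$n\ge C_0\left(\frac{\ln|\mathcal X|\,\ln(2|\mathcal Q|)}{\epsilon_0\zeta^3}+\frac{\ln(1/\beta)}{\epsilon_0\zeta}\right).$$
*Here $C_0$ is an absolute constant.*

**Training.** We first compute such a synopsis $\tilde\mu$ of the feature vectors, with privacy parameter $\epsilon_0/2$. From $\tilde\mu$ alone, we choose a map $\phi$ into the Euclidean unit ball $\mathbb B^q\subset\mathbb R^q$. The state is $(\tilde\mu,s)$, where
$$s=\sum_{i=1}^ny_i\phi(x_i)+b\tag{1}$$
and $b$ has independent Laplace coordinates of scale $4\sqrt q/\epsilon_0$.

**Unlearning.** A label request is served by the first-order update
$$s\leftarrow s+\sum_{(x,\tilde y)\in\tilde Z}\tilde y\,\phi(x)-\sum_{(x,y)\in Z}y\,\phi(x).\tag{2}$$

**Lemma 1.** *This scheme is $\epsilon_0$-differentially private and exact for all label requests.*

*Proof.* For fixed $\phi$, the sum in (1) has $\ell_1$ sensitivity at most $2\sqrt q$. Privacy follows by composing the Laplace mechanism with Fact 1. Neither $\tilde\mu$ nor $\phi$ depends on the labels. Hence (2) gives the same state as retraining with the same random choices. ∎

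## V. Certified Unlearning of Labels

The scheme above chooses its features without looking at the labels. We now show that this restriction is inherent.

Let $\mathcal X$ be finite. A distribution on records is given by a marginal $\mu$ on $\mathcal X$ and a *labeling* $g:\mathcal X\to[-1,1]$, where $g(x)=\mathbb E[y\mid x]$. Let $\mathcal A_{\mu,g}$ be the law of the state after training on $n$ independent records.

**Theorem 1.** *Let $\delta\le1/(40\kappa n)$. Assume that a scheme has $(k,\delta)$-bounded leakage and is $(\epsilon,\delta)$-certified for all sequences of at most $2n$ requests that each change one label. Put $\Lambda=\kappa2^kn$ and $q=\lceil100\Lambda^2\rceil$. Then for every $\mu$ there is a map $\phi:\mathcal X\to\mathbb B^q$ such that, for all labelings $g,g'$,*
$$\Delta_\kappa(\mathcal A_{\mu,g},\mathcal A_{\mu,g'})\le\frac\Lambda4\big\|\mathbb E_\mu[(g-g')\phi]\big\|+\frac15 .$$

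Set $\beta_\epsilon=1/(4\kappa)$. We say that the learner *separates* $g$ from $g'$ if some event has probability at least $1-\beta_\epsilon$ under $g$ and at most $\beta_\epsilon$ under $g'$. The left side in Theorem 1 is then at least $1/2$, so
$$\big\|\mathbb E_\mu[(g-g')\phi]\big\|>1/\Lambda.\tag{3}$$

### A. Characterization

Let $\mathcal C$ be a class of functions $\mathcal X\to\{\pm1\}$ that is closed under negation. We consider two kinds of learners. Each must meet its guarantee for every $(\mu,g)$, except with a failure probability $\beta$.

- A *validated $\alpha$-learner* outputs a classifier with error at most $\alpha$ or reports failure. It does not report failure if $g\in\mathcal C$. A learner that holds its data obtains this property from a hold-out set.
- An *agnostic $\alpha$-learner* outputs a classifier whose error exceeds that of the best member of $\mathcal C$ by at most $\alpha$.

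We pair validated learning with the loss $\ell(t)=\max(0,1-t)$ and agnostic learning with $\ell(t)=|1-t|$.

**Definition 3.** The *kernel dimension* $\dim^\ell_\alpha(\mathcal C)$ is the least positive integer $q$ with the following property. For every $\mu$ there is a map $\phi:\mathcal X\to\mathbb B^q$ such that every $c\in\mathcal C$ has weights $w$ with
$$\|w\|\le q\quad\text{and}\quad\mathbb E_\mu\,\ell\big(c(x)\,w\cdot\phi(x)\big)\le\alpha.$$

The map may depend on $\mu$, but not on $c$. It thus models any representation learned from unlabeled data, followed by a linear layer.

**Theorem 2.** *For both kinds of learners, with the corresponding loss and $0<\alpha<1$, the following hold.*

1. *If a scheme satisfies the assumptions of Theorem 1 and is an $\alpha$-learner with failure probability $\beta_\epsilon$, then $\dim^\ell_{2\alpha}(\mathcal C)\le\lceil100\Lambda^2\rceil$.*
2. *For all $\epsilon_0,\beta\in(0,1]$, there is an $\epsilon_0$-differentially private $14\alpha$-learner with failure probability $\beta$ that is exact for all label requests. Its sample size is polynomial in $\dim^\ell_\alpha(\mathcal C)$, $\ln(|\mathcal X||\mathcal C|)$, $1/\alpha$, $1/\epsilon_0$ and $\ln(2/\beta)$.*

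The two parts give the following equivalence.

**Corollary 1.** *Fix $\epsilon$, one kind of learner, and the failure probability $\beta_\epsilon$. Let $\mathcal C_d$ be classes as above with $\ln(|\mathcal X_d||\mathcal C_d|)\le\mathrm{poly}(d)$. The following are equivalent.*

- *There are $\alpha$-learners with $n\le\mathrm{poly}(d,1/\alpha)$ that satisfy the assumptions of Theorem 1 with $k=O(\log n)$.*
- *There are $1$-differentially private $\alpha$-learners with $n\le\mathrm{poly}(d,1/\alpha)$ that unlearn labels exactly by (2).*
- $\dim^\ell_\alpha(\mathcal C_d)\le\mathrm{poly}(d,1/\alpha)$.

### B. Hierarchical Learning

Staircase functions are a standard model of how deep networks build complex features from simple ones [25]. Under the uniform distribution on $\{\pm1\}^d$, consider
$$g(x)=\frac1t\sum_{i=1}^t\sigma_i\,x_{j_1}\cdots x_{j_i}$$
with unknown distinct indices $j_i$ and signs $\sigma_i$. A private learner identifies $g$ from $\mathrm{poly}(d)$ records. At each level, it estimates the correlations of $y$ with the at most $d$ extensions of the monomial found so far.

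**Corollary 2.** *If a scheme satisfies the assumptions of Theorem 1 and identifies every such $g$ with probability at least $1-\beta_\epsilon$, then $\kappa2^kn>\frac t2\binom dt^{1/2}$.*

*Proof.* For each set $S$ of size $t$, there are two staircases that differ by $\frac2t\chi_S$, where $\chi_S=\prod_{j\in S}x_j$. By (3), $\|\mathbb E[\chi_S\phi]\|>t/(2\Lambda)$. Bessel's inequality gives $\sum_S\|\mathbb E[\chi_S\phi]\|^2\le1$. ∎

> *Takeaway message.* Under bounded leakage, a lasting certificate for label corrections prevents the labels from guiding the search for features. Representations learned from unlabeled data remain available.

## VI. Certified Unlearning of Features

For features, we turn to the model used in the certified experiments of [1]. Let $x\in\mathbb B^d$ and
$$F_D(w)=\frac1n\sum_{(x,y)\in D}\ln\big(1+e^{-y\,w\cdot x}\big)+\frac\lambda2\|w\|^2 .$$
The *excess loss* of a learner on $D$ is $\mathbb E\,F_D(w)-\min F_D$, where $w$ is the model determined by the state $\mathcal A(D)$.

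**Theorem 3.** *For every $\epsilon\ge0$ there are constants $c,C>0$ with the following property. Let $C\le m\le n$ and*
$$k+C\log^2m\le d\le m^{1/8},\qquad\frac1{\sqrt m}\le\frac{\lambda n}m\le\frac1{100d^2},\qquad\delta\le m^{-C}.$$
*Assume that a scheme has $(k,\delta)$-bounded leakage and is $(\epsilon,\delta)$-certified for every single feature request of at most $m$ records. Then its excess loss on some dataset is at least $c\,m/(nd^4)$.*

**Theorem 4.** *For all $n,d$ and $\lambda,\epsilon_0\in(0,1]$, there is an $\epsilon_0$-differentially private scheme that is exact for all label requests and whose excess loss on every dataset is*
$$O\left(\frac1\lambda\Big(\frac{d^2\ln^2(2n/\lambda)}{\epsilon_0n}\Big)^{2/3}\right).$$

**Features versus labels.** Take $m=n$, constant privacy, $d=\Theta(\log^2n)$ with a sufficiently large constant, and $\lambda=1/(100d^2)$. The excess loss is then $\Omega(\log^{-8}n)$ for features and $\tilde O(n^{-2/3})$ for labels.

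In terms of sample size, let $d=\lfloor1/(10\sqrt\lambda)\rfloor$ and aim for an excess loss of a small constant times $\lambda^2$. For labels, $\mathrm{poly}(1/\lambda)$ records suffice. For features, every $n$ between $\mathrm{poly}(1/\lambda)$ and $\exp(\Omega(\lambda^{-1/4}))$ fails.

**Relation to differential privacy.** An $(\epsilon/m)$-private learner is certified for $m$ records without any update. For constant $\epsilon>0$, the strongly convex algorithm of Bassily, Smith and Thakurta [26] then has excess loss $O(d^2m^2\log n/(\lambda n^2))$. At the largest $\lambda$ allowed in Theorem 3, this is $O(d^4(m/n)\log n)$. In polylogarithmic dimension, no scheme covered by the theorem beats this baseline by more than a polylogarithmic factor.

**Proof idea.** We insert a block of records whose only significant structure is a hidden parity. The block is built from two halves, each drawn from a random subspace of its parent's subspace. If neither half is visible in the state, two uses of the certificate bound the likelihood ratio of their union by $\kappa$, up to a small error. A bounded function of a random subspace says almost nothing about its parent. This turns the factor $\kappa$ back into a small additive error before the next level. A final request moves the optimum to a point where the hidden parity decides the direction of the gradient.

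> *Takeaway message.* In the regime of Theorem 3, convexity does not help. An accurate scheme that certifies one large feature request cannot keep its leakage much below $d$ bits per record.

## VII. Limitations

**Scope of the certificate.** Our lower bounds assume that the whole state is certified and has bounded leakage. They do not cover methods that consult retained records, or that keep an exact Hessian or other side information outside these guarantees. They also need $\delta$ to be polynomially small.

**Type of requests.** Theorem 1 needs a certificate for a sequence of requests. Whether one label request with constant $\epsilon$ has the same consequence remains open. Theorem 3 is a worst-case bound and requires $m/n$ to be larger than $\lambda$. It says nothing against local updates for much smaller corrections.

**Running time and validation.** The update (2) needs only one evaluation of $\phi$ per corrected record. Training and reading off the classifier, however, may take exponential time. We also do not characterize realizable learners that cannot report failure, although Theorem 1 applies to them.

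## VIII. Conclusion

Features and labels can be corrected by formulas of the same shape, but the two tasks differ once the data is gone. Under bounded leakage, lasting label certificates allow validated or agnostic learning of exactly the classes of small kernel dimension, up to polynomial factors. For weakly regularized logistic regression, one large feature request can already cost nearly as much as group privacy.

## Appendix

### A. Basic Inequalities

The quantity $\Delta_a$ is jointly convex, and it does not increase when the same randomized map is applied to both arguments. By definition,
$$\Delta_{ab}(P,R)\le\Delta_a(P,Q)+a\,\Delta_b(Q,R).\tag{4}$$
Put $\delta'=(1+e^\epsilon)\delta$. If $\Delta_{e^\epsilon}(P,P')\le\delta$ and $\Delta_{e^\epsilon}(Q',Q)\le\delta$, two applications of (4) give
$$\Delta_\kappa(P,Q)\le e^\epsilon\,\mathrm{TV}(P',Q')+\delta'.\tag{5}$$
Finally, taking the minimum of the measures $P$ and $K\nu$ gives a decomposition
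$$P=f\nu+P^\circ,\qquad0\le f\le K,\tag{6}$$
where $P^\circ$ is a nonnegative measure of mass $\Delta_K(P,\nu)$.

### B. Proof of Theorem 1

Let $K=e^\epsilon2^k$, $u=(g-g')/2$ and $v=(g+g')/2$. Then $|u|+|v|\le1$. Inner products of functions are taken in $L_2(\mu)$.

**A masked sequence of requests.** Independently for each $i\le n$, draw $x_i\sim\mu$ and a fair sign $r_i$. Mark $i$ as *hidden* with probability $|u(x_i)|$ and as *open* otherwise. For open $i$, also draw a sign $y_i^*$ with mean $v(x_i)/(1-|u(x_i)|)$.

Given $(b_1,\dots,b_n)\in\{-1,0,1\}^n$, train on the records $(x_i,+1)$ and issue two rounds of requests.

1. For $i=1,\dots,n$, set label $i$ to $b_i\,\mathrm{sign}\,u(x_i)$ if $i$ is hidden and $b_i\ne0$. Otherwise set it to $r_i$.
2. For each open $i$ in turn, set label $i$ to $y_i^*$.

Let $\pi_b$ be the law of the final state when all $b_i$ equal $b$. For $b=\pm1$, the final records are independent with labeling $v+bu$, which is $g$ or $g'$. The certificate, convexity and (5) give
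$$\Delta_\kappa(\mathcal A_{\mu,g},\mathcal A_{\mu,g'})\le e^\epsilon\,\mathrm{TV}(\pi_1,\pi_{-1})+\delta'.\tag{7}$$

**Extracting features.** Fix $i$ and suppose that $b_j=0$ for all $j<i$. Let $W=((x_j)_{j\ne i},(r_j)_{j<i})$. Let $R_W(x,y)$ be the law of the state after step $i$ of the first round, given $W$ and given that record $i$ is now $(x,y)$. Neither $R_W$ nor the law of $W$ depends on $g$ or $g'$.

At this time, the other records form a multiset $B$ determined by $W$. The certificate, the leakage bound and (4) give $\Delta_K(R_W(x,y),\nu_B)\le\delta'$. Let $f_W(\cdot\mid x,y)$ be the density from (6), and define
$$\xi_{W,\theta}(x)=\frac{f_W(\theta\mid x,1)-f_W(\theta\mid x,-1)}K\in[-1,1].$$
Let $\xi$ be the random function obtained by drawing $i$ uniformly, then $W$, and then $\theta\sim\nu_B$. Its law depends only on the scheme and on $\mu$.

**Hybrid argument.** Fix $b=\pm1$. Compare the two experiments with $b_j=0$ for $j<i$, $b_j=b$ for $j>i$, and $b_i\in\{b,0\}$. Condition on all variables with index $j\ne i$.

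If $i$ is open, the experiments coincide. If $i$ is hidden, no later request mentions record $i$. The final state is then the same randomized function of the state after step $i$ in both experiments. Restricted to the event that $i$ is hidden, the two laws of this intermediate state differ by the signed measure
$$\frac b2\,\mathbb E_{x\sim\mu}\Big[u(x)\big(R_W(x,1)-R_W(x,-1)\big)\Big].$$
By (6), the final states are therefore at total variation distance at most
$$\frac K4\,\mathbb E_{\theta\sim\nu_B}|\langle u,\xi_{W,\theta}\rangle|+\frac{\delta'}2 .$$
Averaging over the conditioning and summing over $i$ connects $\pi_b$ to $\pi_0$. Summing over both signs gives
$$\mathrm{TV}(\pi_1,\pi_{-1})\le\frac{nK}2\,\mathbb E|\langle u,\xi\rangle|+n\delta'.\tag{8}$$

**Finitely many features.** Draw independent copies $\xi_1,\dots,\xi_q$ of $\xi$ and fair signs $\sigma_j$. Symmetrization and the Rademacher contraction inequality give
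$$\mathbb E\sup_{\|u\|_{L_2}\le1}\Big(\mathbb E|\langle u,\xi\rangle|-\frac1q\sum_j|\langle u,\xi_j\rangle|\Big)\le2\,\mathbb E\Big\|\frac1q\sum_j\sigma_j\xi_j\Big\|_{L_2}\le\frac2{\sqrt q}.$$
Fix a draw for which the supremum is at most $2/\sqrt q$, and let $\phi=(\xi_1,\dots,\xi_q)/\sqrt q$. By Cauchy–Schwarz,
$$\mathbb E|\langle u,\xi\rangle|\le\|\mathbb E_\mu[u\phi]\|+2/\sqrt q$$
for all $g,g'$ simultaneously. Since $\Lambda=e^\epsilon nK$, (7) and (8) yield
$$\Delta_\kappa(\mathcal A_{\mu,g},\mathcal A_{\mu,g'})\le\frac\Lambda2\|\mathbb E_\mu[u\phi]\|+\frac\Lambda{\sqrt q}+4\kappa n\delta .$$
Each of the last two terms is at most $1/10$. ∎

### C. Proofs of Theorems 2 and 4

*Proof of Theorem 2, part 1.* Fix $\mu$, take $\phi$ from Theorem 1, and let $c\in\mathcal C$. We have $\ell(t)=\max_{p\in I}p(1-t)$, with $I=[0,1]$ in the validated case and $I=[-1,1]$ in the agnostic case. Consider $p:\mathcal X\to I$ with $\mathbb E_\mu p>2\alpha$.

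A validated learner separates $c$ from $c(1-2p)$. Under $c$, it must output a classifier that differs from $c$ on mass at most $\alpha$. Under $c(1-2p)$, every such classifier has error at least $\mathbb E p-\alpha>\alpha$.

An agnostic learner separates $pc$ from $-pc$. Under $pc$, its output $\hat c$ must satisfy $\langle\hat c,pc\rangle\ge\mathbb Ep-2\alpha>0$. Since $-c\in\mathcal C$, this inner product must be negative under $-pc$.

In both cases, the two labelings differ by $2pc$. So (3) gives $2\Lambda\|\mathbb E[pc\phi]\|>1\ge\mathbb Ep$. It follows that
$$\mathbb Ep-2\Lambda\|\mathbb E[pc\phi]\|\le2\alpha\qquad\text{for every }p:\mathcal X\to I.$$
By the minimax theorem,
$$\min_{\|w\|\le2\Lambda}\mathbb E\,\ell(c\,w\cdot\phi)=\max_p\min_{\|w\|\le2\Lambda}\mathbb E\big[p(1-c\,w\cdot\phi)\big]\le2\alpha.$$
Since $2\Lambda\le\lceil100\Lambda^2\rceil$, the claim follows. ∎

For the converse, the maps in Definition 3 may be arbitrary. We first show that a small family of maps serves all marginals. Let $q=\dim_\alpha^\ell(\mathcal C)$, and let $\mathcal W$ be an $\alpha$-net of the ball of radius $q$ in $\mathbb R^q$ with $|\mathcal W|\le(3q/\alpha)^q$.

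**Lemma 2.** *There is a set $\Phi$ of maps $\mathcal X\to\mathbb B^q$ with $\ln|\Phi|\le(q/\alpha)^2\ln(1+|\mathcal C||\mathcal W|)$ such that, for every $\mu$, some $\phi\in\Phi$ satisfies*
$$\max_{c\in\mathcal C}\min_{w\in\mathcal W}\mathbb E_\mu\,\ell(c\,w\cdot\phi)\le3\alpha.\tag{9}$$

*Proof.* Fix a subgradient function $\ell'$, and let $\Pi$ be the projection onto $\mathbb B^q$. A *step* with $(c,w)\in\mathcal C\times\mathcal W$ replaces $\phi(x)$, for every $x$, by
$$\Pi\Big(\phi(x)-\frac\alpha{q^2}\,\ell'\big(c(x)\,w\cdot\phi(x)\big)\,c(x)\,w\Big).$$
Let $\Phi$ contain all maps reachable from $0$ in at most $(q/\alpha)^2$ steps. This set has the stated size and does not depend on $\mu$.

Given $\mu$, choose $\phi^*$ and $w_c\in\mathcal W$ with $\mathbb E\,\ell(c\,w_c\cdot\phi^*)\le2\alpha$ for all $c$. Start at $\phi=0$. While some $c$ has $\mathbb E\,\ell(c\,w_c\cdot\phi)>3\alpha$, take a step with $(c,w_c)$. The loss is convex and $1$-Lipschitz, and $\Pi$ is nonexpansive. Each step therefore lowers $\mathbb E_\mu\|\phi-\phi^*\|^2$ by at least
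$$2\frac\alpha{q^2}\,\alpha-\frac{\alpha^2}{q^4}\,q^2=\frac{\alpha^2}{q^2}.$$
This quantity starts at no more than $1$, so the process stops inside $\Phi$. ∎

*Proof of Theorem 2, part 2.* We use the scheme of Section IV. Let $\mathcal Q$ contain the functions $\ell(c\,w\cdot\phi)$ and $\max(1,|w\cdot\phi|)$, divided by $q+1$, for all $c\in\mathcal C$, $w\in\mathcal W$ and $\phi\in\Phi$. Choose $\phi\in\Phi$ to minimize the left side of (9) under $\tilde\mu$. Lemma 1 gives privacy and exactness.

By Fact 1, Hoeffding's inequality, the Laplace tail bound and a union bound, a sample of the stated polynomial size ensures the following with probability $1-\beta$.

- Before rescaling, each function in $\mathcal Q$ has expectations under $\tilde\mu$ and $\mu$ that differ by at most $\alpha$.
- For all $w\in\mathcal W$, we have $|w\cdot s/n-\mathbb E[y\,w\cdot\phi]|\le\alpha$.

The union bound ranges over all of $\Phi$, so the dependence of $\phi$ on the sample is harmless. The chosen $\phi$ then satisfies (9) under $\mu$ with $5\alpha$ in place of $3\alpha$.

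*Validated case.* The function $J(t)=\max(1,|t|)-t$ satisfies $\mathbf 1\{t\le0\}\le J(t)\le2\max(0,1-t)$. Minimize
$$\mathbb E_{\tilde\mu}\max(1,|w\cdot\phi|)-w\cdot s/n$$
over $\mathcal W$. This expression is within $2\alpha$ of $\mathbb E J(y\,w\cdot\phi)$. Output $\mathrm{sign}(w\cdot\phi)$ if the minimum is at most $12\alpha$, and report failure otherwise. Every output has error at most $14\alpha$. If $g\in\mathcal C$, the minimum is at most $10\alpha+2\alpha$.

*Agnostic case.* Choose $(c,w)\in\mathcal C\times\mathcal W$ to maximize $w\cdot s/n-\mathbb E_{\tilde\mu}|c-w\cdot\phi|$, and output $c$. This expression is within $2\alpha$ of
$$\mathbb E[y\,w\cdot\phi]-\mathbb E_\mu|c-w\cdot\phi|.$$
The latter is always at most $\mathbb E[yc]$. For each $c$, it is at least $\mathbb E[yc]-10\alpha$ for some $w$. The output therefore has correlation within $14\alpha$ of the best in $\mathcal C$, and error within $7\alpha$. ∎

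*Proof of Theorem 4.* Write $\ln(1+e^{-yt})=\psi(t)-yt/2$ with $\psi(t)=\ln(2\cosh(t/2))$. Then $|\psi'|\le1/2$ and $0\le\psi''\le1/4$. For $\|w\|\le1/\lambda$ and $v,x\in\mathbb B^d$, the function $\psi'(w\cdot x)\,v\cdot x$ is $(1/\lambda)$-Lipschitz in each argument.

Take $(\lambda/n)$-nets of these three balls. Their logarithmic sizes are $O(d\ln(2n/\lambda))$. Use the scheme of Section IV with $\phi(x)=x$. For the synopsis, round the feature vectors to their net, and use one query for each pair $(w,v)$ of net points. Put
$$\zeta=\Big(\frac{d^2\ln^2(2n/\lambda)}{\epsilon_0n}\Big)^{1/3}.$$
By Fact 1, with probability at least $1-1/n$,
$$\sup_{\|w\|\le1/\lambda}\Big\|\mathbb E_{\tilde\mu}[\psi'(w\cdot x)x]-\frac1n\sum_i\psi'(w\cdot x_i)x_i\Big\|=O(\zeta).$$
The left side is always at most $1$.

Let $\bar s$ be the projection of $s/n$ onto $\mathbb B^d$. Its expected squared distance from $\frac1n\sum_iy_ix_i$ is at most $\min\{4,\,32d^2/(\epsilon_0n)^2\}=O(\zeta^2)$. Output the minimizer $w$ of
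$$\mathbb E_{\tilde\mu}\psi(w\cdot x)-\tfrac12\bar s\cdot w+\tfrac\lambda2\|w\|^2 .$$
Its optimality condition gives $\|w\|\le1/\lambda$, and hence $\mathbb E\|\nabla F_D(w)\|^2=O(\zeta^2+1/n)=O(\zeta^2)$. Strong convexity gives $F_D(w)-\min F_D\le\|\nabla F_D(w)\|^2/(2\lambda)$. ∎

### D. Proof of Theorem 3

All records in this proof have label $+1$, so all requests are feature requests. A vector $v\in\mathbb F_2^d$ represents the record with $x=((-1)^{v_i})_i/\sqrt d$. A *blank* is the record with $x=0$. We take $C$ sufficiently large in terms of $\epsilon$.

We first prove an averaging lemma. Its variance bound is a matrix form of the known spectral gap for inclusions of subspaces.

**Lemma 3.** *Let $s>s'$. Let $M\in\mathbb F_2^{d\times s}$ and $N\in\mathbb F_2^{d\times s'}$ be uniform, and let $R$ be an independent uniform $s\times s'$ matrix of full column rank. If probability measures $Q_N$ and $\nu$ satisfy $\mathbb E_N\Delta_K(Q_N,\nu)\le\eta$, then*
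$$\mathbb E_M\,\mathrm{TV}\big(\mathbb E_RQ_{MR},\,\mathbb E_NQ_N\big)\le\eta+\sqrt{K2^{s'-s}}.$$

*Proof.* The product $MR$ is uniform. We claim that every real function $f$ satisfies
$$\mathrm{Var}_M\big(\mathbb E_Rf(MR)\big)\le2^{s'-s}\,\mathbb E_Nf(N)^2.\tag{10}$$
Expand $f$ in the characters $\chi_A(N)=(-1)^{\mathrm{tr}(A^\top N)}$. We have $\chi_A(MR)=\chi_{AR^\top}(M)$. The matrix $AR^\top$ has the same column space $V$ as $A$. Its law is invariant under right multiplication by invertible matrices, so it is uniform among the
$$n_s(V)=\prod_{0\le i<\dim V}(2^s-2^i)$$
matrices in $\mathbb F_2^{d\times s}$ with column space $V$. The squared Fourier coefficients of $\mathbb E_Rf(MR)$ at these matrices thus sum to
$$\frac1{n_s(V)}\Big(\sum_A\hat f(A)\Big)^2\le\frac{n_{s'}(V)}{n_s(V)}\sum_A\hat f(A)^2,$$
where $A$ ranges over the $d\times s'$ matrices with column space $V$. For $V\ne0$, the ratio is at most $2^{s'-s}$. Summing over $V\neq0$ proves (10).

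Now write $Q_N=f_N\nu+Q_N^\circ$ as in (6), and let $\bar f=\mathbb E_Nf_N$. The remainders contribute at most $\eta$ to the expected total variation distance. For each state $\theta$, (10) and $f_N\le K$ give
$$\mathbb E_M\big|\mathbb E_Rf_{MR}(\theta)-\bar f(\theta)\big|\le\sqrt{K2^{s'-s}\bar f(\theta)}.$$
Integrate over $\nu$ and use $\int\sqrt{\bar f}\,d\nu\le1$. ∎

**A recursive block of records.** Put
$$L=1+\lceil\log_2m\rceil,\qquad C_1=2+\log_2(4\kappa),\qquad r=\lceil2C_1\log_2m\rceil.$$
Let $s_0=1$ and $s_j=d-1-(L-j)r$ for $1\le j\le L$. The lower bound on $d$ ensures $s_1\ge1+k+r$.

For $M\in\mathbb F_2^{d\times s_j}$ and $0\le h\le\min(m,2^{j-1})$, we define a random multiset $X_j(M,h)$ of $h$ records. It is empty if $h=0$. Otherwise, draw a uniform $s_j\times s_{j-1}$ matrix $R$ of full column rank and put $N=MR$.

- If $j=1$, output the record represented by the vector $N$.
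- If $j>1$, output $X_{j-1}(N,\lceil h/2\rceil)+X_{j-1}(N,\lfloor h/2\rfloor)$, with the two parts independent given $N$.

Let $X_j(*,h)$ denote the same construction with a fresh uniform matrix in place of $M$. Define
$$t_j=\sup_{h,B}\ \mathbb E_M\,\mathrm{TV}\Big(\mathcal A\big(B+X_j(M,h)\big),\ \mathcal A\big(B+X_j(*,h)\big)\Big),$$
where $B$ ranges over fixed multisets of $n-h$ records. The laws inside $\mathrm{TV}$ include the randomness of the blocks, with $M$ held fixed.

**Lemma 4.** $t_L\le1/m$.

*Proof.* Let $\zeta=\delta+2^{-r/2}\le2m^{-C_1}$. The leakage bound and Lemma 3 give $t_1\le\zeta$.

For level $j+1$, fix $B$ and split $h$ into $h'=\lceil h/2\rceil$ and $h''=\lfloor h/2\rfloor$. Given $N\in\mathbb F_2^{d\times s_j}$, draw independently
$$X'\sim X_j(N,h'),\quad X''\sim X_j(N,h''),\quad Y'\sim X_j(*,h'),\quad Y''\sim X_j(*,h'').$$
Let $Q_N$ be the law of $\mathcal A(B+X'+X'')$, and let $\nu$ be the law of $\mathcal A(B+Y'+Y'')$. The measure $\nu$ does not depend on $N$. Let $O$ consist of $h''$ blanks, and put
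$$\tau'(N)=\mathrm{TV}\big(\mathcal A(B+X'+O),\,\mathcal A(B+Y'+O)\big),$$
$$\tau''(N)=\mathrm{TV}\big(\mathcal A(B+Y'+X''),\,\nu\big).$$
By definition, $\mathbb E_N\tau'\le t_j$. Since $Y'$ is independent of $N$, conditioning on $Y'$ and using convexity also gives $\mathbb E_N\tau''\le t_j$.

Apply the request $O\to X''$ to the two states compared in $\tau'$. For fixed $N$, the block $X''$ is independent of both states, so this is the same randomized map in both cases. The certificate and (5) give
$$\Delta_\kappa\big(Q_N,\,\mathcal A(B+Y'+X'')\big)\le e^\epsilon\tau'+\delta'.$$
By (4), $\Delta_\kappa(Q_N,\nu)\le e^\epsilon\tau'+\delta'+\kappa\tau''$. The expectation of the right side is at most $2\kappa(t_j+\delta)$. Lemma 3 now yields
$$t_{j+1}\le2\kappa(t_j+\delta)+\sqrt{\kappa2^{-r}}\le2\kappa(t_j+\zeta).$$
By induction, $t_L\le(4\kappa)^{L-1}\zeta\le8\kappa/m^2\le1/m$. ∎

**Fixing the hidden parity.** Let $h=\lfloor m/(50d)\rfloor$ and $\rho=h/m\ge1/(100d)$. Let $B$ consist of $n-h$ blanks.

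A uniform $d\times(d-1)$ matrix has full rank with probability at least $1/2$. Its column space is then the hyperplane orthogonal to a uniform nonzero vector. This vector has even weight with probability at least $1/3$. By Lemma 4, we can therefore fix a full-rank $M$ whose normal vector has a support $S$ of even size, such that
$$\mathrm{TV}\big(\mathcal A(B+X^1),\,\mathcal A(B+X^0)\big)\le6/m,\tag{11}$$
where $X^1=X_L(M,h)$ and $X^0=X_L(*,h)$.

Let $P_0$ be uniform on the records represented by $\mathbb F_2^d$, and let $P_1$ be uniform on those represented by the hyperplane. With $z=\sqrt d\,x$, the density of $P_1$ with respect to $P_0$ is $1+\chi_S(z)$.

**The parity changes the gradient.** Choose $j\in S$ and let $T=S\setminus\{j\}$. Its size $t$ is odd. Put $w_0=3\sqrt d\,\mathbf 1_T$, so that $\|w_0\|\le3d$. With $\sigma(u)=1/(1+e^{-u})$, the gradient of one record's loss at $w_0$ is
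$$\gamma(x)=-\sigma(-w_0\cdot x)\,x,\qquad\|\gamma(x)\|\le1 .$$
Let $\gamma_b=\mathbb E_{P_b}\gamma$ and $a=\gamma_1-\gamma_0$. Writing $\Sigma=\sum_{i\in T}z_i$, we have
$$a_j=-\frac1{\sqrt d}\,\mathbb E_{P_0}\big[\chi_T(z)\,\sigma(-3\Sigma)\big].$$
Let $p=2^{1-t}\binom{t-1}{(t-1)/2}\ge1/\sqrt{2d}$. The alternating binomial sum gives $|\mathbb E[\chi_T\mathbf 1\{\Sigma<0\}]|=p/2$. The variable $\Sigma$ takes only odd values, each with probability at most $p$. Hence
$$\mathbb E\big|\sigma(-3\Sigma)-\mathbf 1\{\Sigma<0\}\big|\le\frac{2pe^{-3}}{1-e^{-6}}<\frac p{10}.$$
It follows that $\|a\|\ge0.4\,p/\sqrt d\ge1/(4d)$.

**The block has nearly this gradient.** Consider two distinct leaves of the recursion. Their vectors have the form $Mu$ and $Mu'$, where $u,u'\in\mathbb F_2^{d-1}$ are the products of the matrices $R$ along their paths. Both $u$ and $u'$ are nonzero.

Each leaf has its own last factor, which is a uniform nonzero vector in $\mathbb F_2^{s_1}$. Thus $\Pr[u=u']\le1/(2^{s_1}-1)$. The law of $(u,u')$ is invariant under invertible linear maps. Given $u\ne u'$, it is therefore uniform on pairs of distinct nonzero vectors. For a fresh uniform $M$, such a pair gives independent uniform vectors $Mu,Mu'$.

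In either block $X^b$, the two records are consequently within total variation distance $3\cdot2^{-s_1}$ of $P_b\otimes P_b$. The error $e=\frac1h\sum_{x\in X^b}\gamma(x)-\gamma_b$ then satisfies
$$\mathbb E\|e\|^2\le\frac4h+24\cdot2^{-s_1}\le\frac{500d}m .$$
Let $\lambda'=\lambda n/m$ and $\beta=1/(20\kappa)$. Since $d\le m^{1/8}$, $\lambda'\ge m^{-1/2}$ and $m$ is large, Markov's inequality shows that with probability at least $1-\beta$,
$$\|e\|^2\le\frac{\lambda'}{256d^2}.\tag{12}$$

**The final request.** Define
$$v=\frac{h(\gamma_0+\gamma_1)/2+m\lambda'w_0}{m-h}.$$
The bounds on $h$ and $\lambda'$ give $\|v\|\le\frac{50}{49}\cdot\frac1{20d}\le\frac1{12d}$. For $x$ on the ray through $v$, the vector $-\gamma(x)$ lies on the same ray. Its norm is $0$ at the origin and at least $\sigma(-1)/(3d)>1/(12d)$ when $\|x\|=1/(3d)$. By continuity, some $x^*\in\mathbb B^d$ has $\gamma(x^*)=-v$. If $v=0$, take $x^*=0$.

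Replace $m-h$ blanks in $B+X^b$ by copies of $x^*$, and call the result $D_b$. This request is fixed and is the same for both $b$. By (5) and (11),
$$\Delta_\kappa\big(\mathcal A(D_1),\mathcal A(D_0)\big)\le\frac{6e^\epsilon}m+\delta'<\frac12.\tag{13}$$

**An accurate model reveals $b$.** Up to an additive constant, $F_{D_b}=(m/n)\,G_b$, where $G_b$ is the regularized average loss over the block and the $m-h$ inserted records, with parameter $\lambda'$. The function $G_b$ is $\lambda'$-strongly convex and $\frac12$-smooth. By the choice of $x^*$,
$$\nabla G_b(w_0)=\rho\big((b-\tfrac12)a+e\big).$$
Assume (12). Then $\|\nabla G_b(w_0)\|\ge\rho/(16d)$, and a gradient step gives
$$\min G_b\le G_b(w_0)-\frac{\rho^2}{256d^2}.$$
Call $w$ *wrong* for $b$ if $(b-\frac12)\,a\cdot(w-w_0)\ge0$. For such $w$, strong convexity gives
$$G_b(w)\ge G_b(w_0)+\rho\,e\cdot(w-w_0)+\frac{\lambda'}2\|w-w_0\|^2\ge G_b(w_0)-\frac{\rho^2}{512d^2}.$$
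A wrong model therefore has
$$F_{D_b}(w)-\min F_{D_b}\ge\frac mn\cdot\frac{\rho^2}{512d^2}\ge10^{-7}\frac m{nd^4}.$$

Set $c=10^{-7}\beta$, and suppose that the excess loss is below $c\,m/(nd^4)$ on every dataset. By Markov's inequality and (12), the model trained on $D_b$ is wrong with probability at most $2\beta$. The event $\{a\cdot(w-w_0)<0\}$ then has probability at least $1-2\beta$ under $\mathcal A(D_1)$ and at most $2\beta$ under $\mathcal A(D_0)$. Hence
$$\Delta_\kappa\big(\mathcal A(D_1),\mathcal A(D_0)\big)\ge1-2\beta-2\kappa\beta\ge\frac45,$$
which contradicts (13). ∎
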